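# Exact Global Minimization for the Four-Phase Chan-Vese Model beyond the Submodularity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bae and Tai showed that one graph cut minimizes the discrete four-phase Chan-Vese energy with fixed constants, provided the data term is submodular at every pixel. When this condition fails, their methods can certify a solution but are not guaranteed to find one.

We give an algorithm that finds an exact global minimizer for every data term on an $N\times N$ grid with the 4- or 8-neighborhood, in time $(2R)^{O(\kappa)}N^{O(1)}$. Here $R\in[1,N]$ is the regularization length in pixels. The number $\kappa$ is a one-dimensional size, in units of $R$, of the interface between pixels that satisfy and violate the condition, after removing the pixels decided by four preliminary cuts. The submodular case has $\kappa=0$. For the usual intensity data term with ordered constants, sufficiently thick violating regions also give $\kappa=0$. Conversely, for an integer exponent and any ordered rational constants that violate the condition, minimization with the weight as part of the input is NP-hard. For such constants the exponent $O(\kappa)$ cannot be lowered to $o(\kappa)$, unless $k$-cliques in $q$-vertex graphs can be detected in time $F(k)q^{o(k)}$.

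## 1 Introduction

The piecewise constant Mumford-Shah model [17] segments an image by balancing a data term against the length of the region boundaries. Vese and Chan [19] encode four regions by two level set functions. The resulting energy is not convex, even when the mean intensities of the regions are fixed.

Bae and Tai [2] proved that the discrete energy is minimized by a single graph cut if the data term satisfies a submodularity condition. For the remaining cases they truncate the offending terms. They give an a posteriori test for optimality of the truncated solution, and a refinement that is optimal if it terminates. Their later paper [3] adds continuous convex formulations. Its relaxations of the non-submodular case also carry no guarantee of exactness.

General methods do not close this gap. Roof duality [5, 11] and Kovtun's test [13] may leave pixels unlabeled. The exactness results of [14] concern perturbation-stable Potts models, and tiered labeling [9] optimizes over a restricted class of segmentations. Exact answers can be obtained in time $2^{O(N)}$ by sweeping the rows. They can also be obtained by enumerating the labels of all violating pixels, which form a backdoor in the sense of [20]. The cost of this is exponential in the *area* of the violation.

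In this work we remove the condition and determine what its failure costs. All results concern two-dimensional grids with a uniform weight and the 4- or 8-neighborhood.

- **Main result (Theorem 9).** For every four-phase data term, a global minimizer can be computed with $4+(2R)^{O(\kappa)}$ minimum cuts and $(2R)^{O(\kappa)}N^{O(1)}$ further operations. The parameter $\kappa$, defined in Section 2.2, counts only undecided pixels at which the condition changes from true to false. No regularity of the image is assumed. The theorem of [2] falls under the case $\kappa=0$.
- **Geometry of the violation (Theorem 5, Corollary 10).** Consider the intensity data term with fixed ordered constants and a fixed intensity range. If the violating set is thick at the scale of the regularization, truncation is exact a priori. If it is a union of $t$ discs of any radii, the running time is $N^{O(t)}$ for every weight, whatever the rest of the image contains.
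- **Sharpness (Theorem 13).** For integer exponents and ordered rational constants, the condition of [2] is necessary for polynomial-time minimization on all images and weights, unless P = NP. When it fails, an exponent $o(\kappa)$ would give an exponent $o(k)$ for $k$-Clique.

NP-hardness of the non-submodular case is asserted in [2] without a reduction for this energy. The general dichotomy of [18] permits arbitrary graphs and repeated terms, so it does not cover a grid with one weight and one intensity per pixel.

Several ingredients are borrowed. The preliminary cuts adapt Kovtun's one-against-all test [13], and complementing variables to restore submodularity is classical [5]. Lemma 7 is the discrete form of a standard comparison argument [7]. Dynamic programming over rectangles whose sides are crossed only a few times comes from the approximation schemes of Arora [1] and Mitchell [16]; here it loses no accuracy. The recursion for optimal covers resembles that of [10], and the grid layout of our reduction follows the pattern of reductions such as [15].

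Sections 1.1 and 1.2 fix notation. Section 2 describes the two uses of graph cuts, and Section 3 analyzes the violating set. Section 4 contains the algorithm and the main theorem. Section 5 treats more phases and unknown constants, and Section 6 proves the hardness result.

### 1.1 The discrete Chan-Vese model

Let $\mathcal P=\{1,\dots,N\}^2$ with $N\ge2$. The set $\mathcal D$ of directions contains $(1,0)$ and $(0,1)$, with weight $1$. For the 8-neighborhood it also contains $(1,1)$ and $(1,-1)$, with a weight $w\in(0,1]$; the choice in [2] is $w=1/\sqrt2$. For the 4-neighborhood we put $w=0$. Two pixels are adjacent if they differ by $\pm v$ for some $v\in\mathcal D$. For a binary function $a$, let
$$J(a)=\sum_{\{p,p'\}\text{ adjacent}}w_{pp'}|a_p-a_{p'}|,$$
and write $J(A)$ when $a$ is the indicator of $A$.

Two binary level set functions $a,b$ define the phase $x_p=1+a_p+2b_p$. In the notation of [2], $a=\phi^2$ and $b=1-\phi^1$. For a weight $\mu>0$ and data terms $f_p:\{1,2,3,4\}\to\mathbb R$, the energy is
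$$E(x)=\sum_p f_p(x_p)+\mu J(a)+\mu J(b)=\sum_pf_p(x_p)+\mu\sum_{\{p,p'\}}w_{pp'}\,d(x_p,x_{p'}),\tag{1}$$
where $d$ is the Hamming distance between the codes of two phases. We have
$$f_p(x_p)=f_p(1)+\big(f_p(2)-f_p(1)\big)a_p+\big(f_p(3)-f_p(1)\big)b_p+\Delta_pa_pb_p,\tag{2}$$
with $\Delta_p=f_p(1)+f_p(4)-f_p(2)-f_p(3)$. The *violating set* is $\mathcal B=\{p:\Delta_p<0\}$.

The *intensity data term* for an image $u:\mathcal P\to[0,L]$ is $f_p(i)=|c_i-u_p|^\beta$, with $\beta\ge1$ and $c_i\in[0,L]$. The condition of Bae and Tai is
$$\Delta(I):=|c_1-I|^\beta+|c_4-I|^\beta-|c_2-I|^\beta-|c_3-I|^\beta\ge0\qquad\text{for all }I\in[0,L].\tag{3}$$
It ensures that $\mathcal B$ is empty.

### 1.2 Size of a set at the scale of the regularization

Let $M>0$ be an upper bound for all $|f_p(i)-f_p(j)|$. For the intensity data term we take $M=L^\beta$. The *regularization length* $R$ is the number in $[1,N]$ closest to $\mu/M$.

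A rectangle is a product of two integer intervals, and $s(Q)$ denotes the number of pixels in its longer side. An $s_1\times s_2$ rectangle has *cost* $1+(s_1+s_2)/R$. For $Z\subseteq\mathcal P$, let $\kappa(Z)$ be the least total cost of a family of rectangles in $\mathcal P$ that covers $Z$. Thus
$$\kappa(\emptyset)=0,\qquad \kappa(Z)\le1+2N/R.$$
Running times count arithmetic operations and comparisons.

## 2 Graph cut minimization

We use the following result [12]. A sum of unary and pairwise functions of binary variables can be minimized by one minimum cut if every pairwise term $\theta$ satisfies $\theta(0,0)+\theta(1,1)\le\theta(0,1)+\theta(1,0)$.

### 2.1 Components of one sign

Fix the labels on a set $F\subseteq\mathcal P$. The energy then becomes a constant plus a sum of independent *component energies*, one for each connected component of $\mathcal P\setminus F$.

**Lemma 1.** Any family of components, each contained in $\mathcal B$ or disjoint from $\mathcal B$, can be labeled optimally by one minimum cut.

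*Proof.* Use the variables $(a,b)$ on components in $\mathcal B$, and $(a,1-b)$ on the others. By (2), every data term is then submodular. Length terms inside a component are unaffected by complementing $b$, and terms joining it to $F$ are unary. □

### 2.2 Cores

For each phase $i$ define
$$\psi^i_p=\max_{j\ne i}\frac{f_p(i)-f_p(j)}{d(i,j)},\qquad \Psi_i(A)=\sum_{p\in A}\psi^i_p+\mu J(A).$$
The set function $\Psi_i$ is submodular, so it has a smallest minimizer $S_i$, which one minimum cut provides. We call $S_i$ the *core* of phase $i$.

**Lemma 2.** Every minimizer of $E$ takes the value $i$ on $S_i$.

*Proof.* Let $x$ be a labeling. Let $A$ and $B$ be the sets on which its first and second bit, respectively, agree with those of $i$. Then $d(x_p,i)=\mathbf 1[p\notin A]+\mathbf 1[p\notin B]$, and $f_p(i)-f_p(x_p)\le\psi_p^i\,d(x_p,i)$. Setting $x=i$ on $S_i$ therefore changes the energy by at most
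$$\Psi_i(A\cup S_i)-\Psi_i(A)+\Psi_i(B\cup S_i)-\Psi_i(B).$$
By submodularity, this is at most $2\Psi_i(S_i)-\Psi_i(A\cap S_i)-\Psi_i(B\cap S_i)$. Since $S_i$ is the smallest minimizer, the last quantity is negative unless $S_i\subseteq A\cap B$. □

Put $S=S_1\cup\dots\cup S_4$. The parameter of the main theorem is
$$\kappa=\kappa(\mathcal Z),\qquad \mathcal Z=\{p\in\mathcal B\setminus S:\ p\text{ has a neighbor outside }\mathcal B\cup S\}.\tag{4}$$

## 3 Analysis of the violating set

This section concerns the intensity data term with $c_1<c_2<c_3<c_4$. Reflecting the intensities if necessary, we assume $c_2-c_1\le c_4-c_3$. Put
$$\gamma=(c_2-c_1)^\beta,\qquad r=\lfloor16\mu/\gamma\rfloor+1,\qquad H=\{p: f_p(j)\ge f_p(4)+\gamma\text{ for }j=1,2,3\}.$$
A set $U\subseteq\mathcal P$ is *$r$-thick* if, for every $p\in U$ and $v\in\mathcal D$, it contains $r$ consecutive pixels in direction $v$ that include $p$. For the 4-neighborhood, every union of $r\times r$ squares is $r$-thick. The propositions of this section are proved in Appendix A.

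**Proposition 3.** $\mathcal B\subseteq H$.

**Proposition 4.** Every $r$-thick subset of $H$ is contained in $S_4$.

The truncation of [2] raises $f_p(1)$ by $-\Delta_p$ at each $p\in\mathcal B$. The resulting energy $\overline E$ is minimized by one cut. The two propositions give a criterion for exactness that can be read from the image in advance.

**Theorem 5.** Suppose that $\mathcal B\subseteq U\subseteq H$ for some $r$-thick set $U$. Then $\kappa=0$, and every minimizer of $\overline E$ minimizes $E$. The hypothesis holds if $\mathcal B$ itself is $r$-thick, and it holds for every image if $\mu<\gamma/16$.

*Proof.* Proposition 4 gives $\mathcal B\subseteq S_4$, so $\mathcal Z=\emptyset$. By Lemma 2, a minimizer $x$ of $E$ does not use phase 1 on $\mathcal B$, so $\overline E(x)=E(x)$. Since $\overline E\ge E$, every minimizer of $\overline E$ minimizes $E$. For the last two claims take $U=\mathcal B$ and use Proposition 3, noting that every set is $1$-thick. □

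A disc is in general not thick, but it fails to be so only near a few points.

**Proposition 6.** Let $U$ be the set of lattice points in a union of $t$ closed discs, and suppose that $\mathcal B\subseteq U\subseteq H$. Then $\kappa=O\big(t(1+M/\gamma)\big)$, with an absolute implied constant.

## 4 Minimization of non-submodular energy functions

We return to arbitrary data terms. In Sections 4.1 and 4.2 we allow the second form of (1) with any number $n\ge2$ of labels and any symmetric $d$ satisfying
$$d(i,i)=0,\qquad 1\le d(i,j)\le D\quad(i\ne j).\tag{5}$$
The four-phase model has $D=2$. Put $K(s)=12D+2s/R$.

### 4.1 Boundary length of minimizers

Let $V(x,Q)$ be the number of horizontally or vertically adjacent pairs in $Q$ with different labels.

**Lemma 7.** If $x$ minimizes $E$ and $Q$ is a rectangle with $s=s(Q)$, then $V(x,Q)\le sK(s)$.

*Proof.* If $R=1$, use $V(x,Q)\le2s^2$. Otherwise $R\le\mu/M$. Replace $x$ by a constant on $Q$. This saves at least $\mu V(x,Q)$ on pairs inside $Q$, and it raises the data term by at most $Ms^2$. At most $12s$ adjacent pairs have exactly one pixel in $Q$, and each becomes more expensive by at most $\mu D$. Minimality gives $V(x,Q)\le12Ds+s^2/R$. □

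### 4.2 Minimization on a rectangle

Let $E_A$ be the sum of the terms of $E$ that involve only pixels of $A$. For rectangles $Q'\subseteq Q$, the *frame of $Q'$ in $Q$* is the union of those sides of $Q'$ (first or last row or column) beyond which $Q$ continues. A pixel of $Q'$ off the frame has no neighbor in $Q\setminus Q'$.

Let $K=K(s)$. The number of labelings of a segment of at most $s$ pixels with at most $3K$ label changes is bounded by
$$\sum_{i\le3K}\binom si n^{i+1}\le n(nR)^{3K}(1+1/R)^s\le n(nR)^{3K}e^K=(nR)^{O(K)}.\tag{6}$$
Also $s\le RK$, so factors polynomial in $s$ are absorbed by this bound.

**Lemma 8.** Let $Q$ be a rectangle with both sides at least 2, let $K=K(s(Q))$, and let labels be prescribed on a subset of $Q$. There is a procedure running in time $(nR)^{O(K)}$ that either fails or returns a labeling $z$ of $Q$ obeying the prescription. If some minimizer $x$ of $E$ obeys the prescription, the procedure does not fail, and $E_Q(z)\le E_Q(x)$.

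*Proof.* We consider only labelings that obey the prescription. A *state* $(Q',y)$ consists of a rectangle $Q'\subseteq Q$ with both sides at least 2, and a labeling $y$ of its frame in $Q$ with at most $3K$ changes along each side in the frame. By (6) there are $(nR)^{O(K)}$ states.

If $Q'$ is $2\times2$, let $\operatorname{val}(Q',y)$ be the minimum of $E_{Q'}$ over the extensions of $y$. Otherwise, an interior row or column $\Sigma$ of $Q'$ splits it into two smaller rectangles $Q_1,Q_2$ that share $\Sigma$. Every adjacent pair of $Q'$, diagonal or not, lies in $Q_1$ or in $Q_2$. Hence $E_{Q'}=E_{Q_1}+E_{Q_2}-E_\Sigma$. The two frames meet in $\Sigma$, and their union consists of $\Sigma$ and the frame of $Q'$. Define
$$\operatorname{val}(Q',y)=\min\big\{\operatorname{val}(Q_1,y_1)+\operatorname{val}(Q_2,y_2)-E_\Sigma(y_1)\big\}.$$
The minimum runs over all splits and all states $(Q_1,y_1)$, $(Q_2,y_2)$ that agree with each other and with $y$. An empty minimum is $+\infty$.

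All values can be computed in time $(nR)^{O(K)}$. By induction, each finite value is the energy $E_{Q'}$ of an extension of $y$, which backtracking recovers. The frame of $Q$ in itself is empty. The procedure returns the labeling for that state, and fails if its value is infinite.

Suppose that $x$ obeys the prescription. We claim that whenever $x$ induces a state on $Q'$, its value is at most $E_{Q'}(x)$. This is clear for $2\times2$ rectangles. Let $s'=s(Q')\ge3$. There are $s'-2$ interior lines perpendicular to a longest side of $Q'$. By Lemma 7 they carry at most $s'K$ changes of $x$ in total, so one of them, $\Sigma$, carries at most $3K$.

Split along $\Sigma$. Each side in the two new frames is either $\Sigma$ or part of a side in the old frame. Thus $x$ induces states on both parts, and the claim follows by induction. Taking $Q'=Q$ completes the proof. □

### 4.3 The algorithm

We again have four phases. A cheapest cover of $\mathcal Z$ can be found in $O(N^5)$ operations. Indeed, if $\mathcal Z\cap Q\neq\emptyset$, then
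$$\kappa(\mathcal Z\cap Q)=\min\Big\{\operatorname{cost}(Q),\ \min_{Q=Q'\sqcup Q''}\big[\kappa(\mathcal Z\cap Q')+\kappa(\mathcal Z\cap Q'')\big]\Big\},\tag{7}$$
where $Q',Q''$ are nonempty rectangles. The inequality $\le$ is clear. For the converse, take an optimal cover inside $Q$. If some line between consecutive rows or columns of $Q$ passes through none of its members, the cover splits there. Otherwise the widths of the members add up to at least the width of $Q$, and likewise for the heights. Then the cover costs at least $\operatorname{cost}(Q)$.

For a rectangle $Q$, let $Q^{(h)}$ be the set of pixels of $\mathcal P$ within $\ell^\infty$-distance $h$ of $Q$.

**Algorithm 1**

1. Compute the cores, the set $\mathcal Z$, and a cheapest cover $Q_1,\dots,Q_t$ of $\mathcal Z$. Put $s_j=s(Q_j)$ and $K_j=K(3s_j)$.
2. Enumerate all *guesses*. For each $j$, a guess specifies $h_j\in\{1,\dots,s_j\}$ and a labeling of the frame $F_j$ of $\widehat Q_j=Q_j^{(h_j)}$ in $\mathcal P$, with at most $3K_j$ changes on each side. Keep only guesses whose labelings agree with each other and with the cores. If $t=0$, there is one empty guess.
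3. For each guess, fix the labels on $F=S\cup F_1\cup\dots\cup F_t$ and proceed as follows.
   - Apply Lemma 8 to each $\widehat Q_j$, with the labels on $F\cap\widehat Q_j$ prescribed. Discard the guess if a call fails.
   - Label each component of $\mathcal P\setminus F$ that meets some $\widehat Q_j$ by the output for the least such $j$.
   - Label all other components by Lemma 1.
4. Return the labeling of least energy among those obtained.

**Theorem 9.** For every four-phase data term, every $\mu>0$, and either neighborhood, Algorithm 1 returns a global minimizer of (1). It uses at most $4+(2R)^{C\kappa}$ minimum cuts on graphs of size $O(N^2)$, and at most $(2R)^{C\kappa}N^C$ other operations. Here $C$ is an absolute constant and $\kappa$ is given by (4).

*Proof.* We first check that step 3 is well defined. Pixels of $\widehat Q_j\setminus F_j$ have no neighbors outside $\widehat Q_j$. A component that meets $\widehat Q_j$ therefore lies in $\widehat Q_j$, together with all its neighbors. Every other component avoids $S$ and $\mathcal Z$. If it met both $\mathcal B$ and the complement of $\mathcal B$, it would contain an adjacent pair with exactly one pixel in $\mathcal B$. That pixel would belong to $\mathcal Z$, which is impossible. So Lemma 1 applies.

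Let $x$ be a minimizer of $E$. The rectangle $Q_j^{(s_j)}$ has longer side at most $3s_j$, so Lemma 7 gives
$$V\big(x,Q_j^{(s_j)}\big)\le3s_jK_j.$$
For $h=1,\dots,s_j$, the sides in the frames of the $Q_j^{(h)}$ lie in this rectangle, on pairwise different rows and columns. Hence for some $h$ they carry at most $3K_j$ changes of $x$. By Lemma 2, $x$ also agrees with the cores. Thus one of the retained guesses agrees with $x$ on $F$.

For this guess, $x$ minimizes every component energy. With the labels on $F$ fixed, $E_{\widehat Q_j}$ is a constant plus the sum of the energies of the components inside $\widehat Q_j$. By Lemma 8, the call on $\widehat Q_j$ succeeds and its output does at least as well as $x$ on this sum. The output therefore minimizes each summand. Lemma 1 minimizes the remaining component energies. The assembled labeling has energy $E(x)$, so step 4 returns a global minimizer.

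Finally, $K_j=24+6s_j/R\le24\operatorname{cost}(Q_j)$. By (6), the number of guesses is
$$\prod_j(2R)^{O(K_j)}=(2R)^{O(\kappa)}.$$
Each guess needs one minimum cut, and its calls to Lemma 8 take time $\sum_j(2R)^{O(K_j)}$. The remaining work per guess, and the work in step 1, is polynomial in $N$. □

If $\mathcal B=\emptyset$, the cores can be skipped and the algorithm reduces to the single cut of [2]. In general, Theorem 9, Proposition 6 and the bound $\kappa\le1+2N/R$ give the following.

**Corollary 10.** The four-phase energy can be minimized exactly:

(a) in time $(2R)^{O(t)}N^{O(1)}$, if $\mathcal Z$ is covered by $t$ squares of side at most $R$;

(b) in time $N^{O(1+t(1+L^\beta/\gamma))}$ for every $\mu>0$, under the hypotheses of Proposition 6;

(c) in time $(2R)^{O(N/R)}N^{O(1)}$ in all cases.

In (a), the violating set may contain about $tR^2$ pixels, so enumerating its labels could require about $2^{tR^2}$ cuts. In (b), the radii are unrestricted, and the image outside the discs may have any non-violating intensities.

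## 5 More phases and unknown constant values

Bae and Tai ask how submodularity depends on the constants when $m\ge3$ level set functions are used. With distinct constants, the analogue of (3) always fails.

**Proposition 11.** Let $m\ge3$ and $\beta\ge1$, and let $c:\{0,1\}^m\to[0,L]$ be injective. Then for some $I\in[0,L]$ the function $\phi\mapsto|c(\phi)-I|^\beta$ is not submodular.

Lemmas 7 and 8 do not use submodularity, and they give a by-product for these models. On the unit square with mesh size $1/N$, a pixel has area $N^{-2}$ and an edge has length of order $N^{-1}$. A fixed length weight in the continuous model therefore corresponds to $\mu=\nu N$ with $\nu$ fixed.

**Corollary 12.** Let $\mu\ge\nu N$ with $\nu>0$.

(a) For $n$ labels and any $d$ satisfying (5), a global minimizer can be computed in time $(nN)^{O(D+M/\nu)}$.

(b) Let $\beta\in\{1,2\}$, and let the intensities be integers in $[0,L]$. For fixed $m$, the $2^m$-phase Chan-Vese energy can be minimized exactly over both regions and constants in time $(LN)^{O(1+L^\beta/\nu)}$. The same bound holds when every boundary is counted once and the number of regions is free.

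*Proof.* For (a), apply Lemma 8 to $Q=\mathcal P$ with no prescription, and note that $N/R\le\max(1,M/\nu)$.

For (b), the optimal constant of a nonempty region can be taken to be a median pixel value or the mean. It lies in the set $\mathcal C$ of fractions in $[0,L]$ with denominator at most $N^2$, which has size $(LN)^{O(1)}$. Apply (a) with $D=m$ to every tuple in $\mathcal C^{2^m}$. For a free number of regions, merging regions with equal constants does not raise the energy. It then suffices to apply (a) once, with label set $\mathcal C$ and $D=1$. □

Earlier treatments of the joint problem use alternating minimization [2] or convex relaxations [4, 6], without a general guarantee of global optimality.

## 6 Hardness results

**Theorem 13.** Fix a positive integer $\beta$, a neighborhood, and rational numbers $0\le c_1<c_2<c_3<c_4\le L$ for which (3) fails. Given a graph $G$ with $q$ vertices and an integer $2\le k\le q$, one can construct in polynomial time a weight $\mu$ and an image with at most ten gray values such that:

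- $N=q^{O(1)}$ and $\kappa\le1+2N/R=O(k)$;
- from any global minimizer of (1), one can decide in polynomial time whether $G$ has a $k$-clique.

The implied constants may depend on the fixed parameters.

Since Clique is NP-hard and W[1]-hard [8], minimization is NP-hard, and W[1]-hard with parameter $\kappa$. An algorithm running in time $F(\kappa)N^{o(\kappa)}$ would solve Clique in time $F'(k)q^{o(k)}$. For $\beta=1$ we have $\Delta(c_4)=-\Delta(c_1)$, so the theorem applies whenever $c_2-c_1\ne c_4-c_3$.

*Proof.* We have $\Delta(c_2)>0$. By continuity, there are rational $I_+,I_-\in[0,L]$ with $\Delta(I_+)>0>\Delta(I_-)$. Let $M=L^\beta$ and $\gamma_0=\min_{i\ne j}|c_i-c_j|^\beta\le M$.

For $1\le i,j\le k$, define $g_{ij}:\{0,\dots,q\}^2\to\{0,1\}$ as follows. It vanishes when an argument is $0$. For positive arguments, $g_{ii}(\xi,\eta)=0$ exactly when $\xi=\eta$. For $i\neq j$, $g_{ij}(\xi,\eta)=0$ exactly when $\xi\eta$ is an edge of $G$. Then $G$ has a $k$-clique if and only if
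$$\sum_{i,j}g_{ij}(\xi_i,\eta_j)=0\quad\text{for some }\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_k\in\{1,\dots,q\}.\tag{8}$$
Put $\Lambda=13k^2q^2M$. Let $T$ be the least positive integer with $T^2\min\{\Delta(I_+),-\Delta(I_-)\}\ge2\Lambda$, and put $W=qT$.

*Layout.* Divide the rows into $k+1$ *stripes* of $\ell$ rows, separated by $k$ *channels* of $W$ rows. The value of $\ell$ is chosen below. Divide the columns in the same way, so that $N=(k+1)\ell+kW$. Give the horizontal stripes alternating targets $a^0=0,1,0,\dots$, and the vertical stripes targets $b^0=0,1,0,\dots$. Number the lines of each channel from the side on which the target is $1$.

A labeling is a *plaid* with positions $\sigma_i,\tau_j\in\{0,\dots,W\}$ if:

- $a$ is constant on each row, equals its target on the horizontal stripes, and equals $1$ on exactly the first $\sigma_i$ rows of horizontal channel $i$;
- $b$ satisfies the same conditions for columns, with positions $\tau_j$.

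Every plaid has $J(a)=J(b)=k\omega$, where $\omega=N+2w(N-1)$.

Where two stripes meet, in a *block*, set $u=c_{1+a^0+2b^0}$. Where a horizontal channel meets a vertical stripe, let $u$ be the midpoint of $c_{1+2b^0}$ and $c_{2+2b^0}$. Where a vertical channel meets a horizontal stripe, let $u$ be the midpoint of $c_{1+a^0}$ and $c_{3+a^0}$. On these three kinds of pixels, all plaids have the same cost.

*Crossings.* Divide the crossing of channels $i$ and $j$ into $q^2$ cells of size $T\times T$. Fill cell $(\xi,\eta)$ with the values $I_\pm$ so that the sum of $\Delta_p$ over it is within $4M$ of
$$\Lambda\big[g_{ij}(\xi,\eta)-g_{ij}(\xi-1,\eta)-g_{ij}(\xi,\eta-1)+g_{ij}(\xi-1,\eta-1)\big].$$
This is possible because the target lies in $[-2\Lambda,2\Lambda]$ and changing one pixel changes the sum by at most $4M$. By (2), the energy of a plaid is, up to a constant,
$$\sum_iA_i(\sigma_i)+\sum_jB_j(\tau_j)+\sum_{i,j}P_{ij}(\sigma_i,\tau_j).$$
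Here $A_i(0)=B_j(0)=0$ and $|A_i|,|B_j|\le kW^2M$. The term $P_{ij}(\sigma,\tau)$ is the sum of $\Delta_p$ over the first $\sigma$ rows and first $\tau$ columns of the crossing. Thus $|P_{ij}|\le2MW^2$, and by telescoping
$$|P_{ij}(\xi T,\eta T)-\Lambda g_{ij}(\xi,\eta)|\le4Mq^2.$$

*Tuning.* Consider a pixel in a horizontal channel and in the first vertical stripe. Changing its intensity to $c_1$ or $c_2$ changes $f_p(2)-f_p(1)$ from $0$ to $\pm(c_2-c_1)^\beta$. Doing this in each row lets us add to $A_i$ any function that vanishes at $0$ and takes values in $(c_2-c_1)^\beta\mathbb Z$.

Let $\Gamma=9k^2MW^2$. We arrange that $A_i(\sigma)$ is within $M$ of $-\Gamma$ for $\sigma\in\{T,2T,\dots,qT\}$, and within $M$ of $0$ otherwise. We treat each $B_j$ in the same way, using $c_1$ and $c_3$ in the first horizontal stripe.

Since $\Gamma>4kM+4k^2MW^2$, all positions of a cheapest plaid are positive multiples of $T$. For such plaids the energy is a constant plus $\Lambda\sum g_{ij}(\xi_i,\eta_j)$, with error at most $6k^2q^2M<\Lambda/2$. A cheapest plaid therefore decides (8).

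Let $X$ be the set of crossing and tuning pixels. Its size is $q^{O(1)}$ and does not depend on $\ell$. Choose
$$\mu=\lceil4M|X|\rceil,\qquad\ell=\lceil48\mu/\gamma_0\rceil.$$
Then $\ell\ge|X|\geq kW$, so the tuning pixels fit. Moreover $N=q^{O(1)}$ and $NM/\mu=O(k)$, whence $N/R=O(k)$.

*Every minimizer is a plaid.* Subtract a constant from each $f_p$ so that plaids have zero cost at pixels outside $X$, and the costs on $X$ lie in $[0,M]$. Every plaid then has energy at most
$$2\mu k\omega+\mu/4.\tag{9}$$
For an arbitrary labeling, define:

- $e$, the number of block pixels whose phase differs from the target;
- $h_a$, the number of horizontally adjacent pairs with different $a$, and $h_b$, the number of vertically adjacent pairs with different $b$;
- $e_a$, the number of pixels with $a\ne a^0$ in a horizontal stripe and a vertical channel, and $e_b$, the symmetric quantity.

Put $h=h_a+h_b$ and $e'=e_a+e_b$. The data term is at least $\gamma_0e-Me'$.

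A stripe row containing a wrong value of $a$ either contains a change of $a$, or contains $(k+1)\ell$ wrong block pixels. Each row has $kW$ pixels in vertical channels. The same holds for columns and $b$, so
$$e'\le kWh+2We/\ell.\tag{10}$$

The vertical and diagonal pairs decompose into paths with one pixel in each row. These are the $N$ columns, of weight $1$, and $2(N-1)$ zigzags between neighboring columns, of weight $w$. Their total weight is $\omega$, and the paths through any one pixel have total weight at most $3$. If $a$ is wrong on all $\ell$ pixels of a path in exactly $z$ stripes, it changes at least $k-2z$ times along that path. Summing over paths gives
$$J(a)\ge h_a+k\omega-6(e+e_a)/\ell,$$
and the symmetric bound holds for $b$. Since $\mu/\ell\le\gamma_0/48$, we obtain
$$E\ge2\mu k\omega+\mu h+\tfrac34\gamma_0e-2Me'.$$
Using (10) and $\mu\ge4MkW$, this yields
$$E\ge2\mu k\omega+\tfrac12\mu h+\tfrac12\gamma_0e.$$

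Comparison with (9) shows that a minimizer has $h=0$. Then $a$ is constant on rows and $b$ on columns. If $e>0$, then $e\ge\ell$ and $\gamma_0e/2\ge24\mu$, again contradicting (9). So both functions equal their targets on the stripes, and the data term is nonnegative. Each channel now contains at least one change, and any further change costs $\mu\omega$, which (9) excludes. Hence the minimizer is a plaid, and it is a cheapest one. □

## 7 Conclusions

The four-phase Chan-Vese energy can be minimized exactly without the submodularity condition, at a cost exponential only in the size $\kappa$ of the undecided interface where the condition changes. For the intensity data term with ordered constants, sufficiently thick violating regions cost nothing, and truncation is then exact. For ordered rational constants and integer exponents, the condition of Bae and Tai is the exact limit of polynomial-time solvability on all instances, unless P = NP.

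These are complexity results. The constants in the exponents are large, and we report no experiments. The proofs use a two-dimensional grid with local neighborhoods, and they do not cover volume data or non-local regularization.

## A Proofs of Propositions 3, 4, 6 and 11

### A.1 Proof of Proposition 3

Let $\varepsilon=c_2-c_1$ and $I=u_p$. Convexity of $|\cdot|^\beta$ gives
$$f_p(2)-f_p(1)\le|c_3+\varepsilon-I|^\beta-|c_3-I|^\beta.$$
Hence $\Delta_p\ge|c_4-I|^\beta-|c_3+\varepsilon-I|^\beta$. Since $c_3+\varepsilon\le c_4$, this is nonnegative for $I\le c_3$.

So $p\in\mathcal B$ implies $I>c_3$, and therefore $f_p(1)>f_p(2)>f_p(3)$. The inequality $\Delta_p<0$ now gives
$$f_p(3)-f_p(4)>f_p(1)-f_p(2)=(I-c_2+\varepsilon)^\beta-(I-c_2)^\beta\ge\varepsilon^\beta=\gamma.\qquad\square$$

### A.2 Proof of Proposition 4

Let $U\subseteq H$ be $r$-thick. On $H$ we have $\psi^4_p\le-\gamma/2$.

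Fix $v\in\mathcal D$. On each line in direction $v$, add the maximal runs of $U$ to $S_4$ one at a time. A run that meets $S_4$ does not increase the number of changes along the line. Any other run adds at most two changes, and consists of at least $r$ pixels of $U\setminus S_4$. There are at most four directions, each of weight at most $1$. Therefore
$$\Psi_4(S_4\cup U)-\Psi_4(S_4)\le\Big(\frac{8\mu}r-\frac\gamma2\Big)|U\setminus S_4|.$$
The coefficient is negative and $S_4$ minimizes $\Psi_4$, so $U\subseteq S_4$. □

### A.3 Proof of Proposition 6

Let $p$ be a pixel in one of the discs, with center $o$ and radius $\rho$, and put $z=p-o$. Choose signs $\epsilon_v$ with $\epsilon_v\,z\cdot v=|z\cdot v|$. The set
$$O_p=\Big\{p-\sum_{v\in\mathcal D}t_v\epsilon_vv:\ t_v\in\{0,\dots,r-1\}\Big\}$$
contains $p$, and each of its points lies in a run of $r$ points in every direction. For $y=\sum t_v\epsilon_vv$, we have $|y|<6r$ and $|y|^2\le8r\sum t_v$. Also
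$$|z-y|^2=|z|^2-2\sum_vt_v|z\cdot v|+|y|^2.$$
Hence $O_p$ lies in the disc if $|z|\le\rho-6r$, or if $|z\cdot v|\ge4r$ for all $v$. In either case $O_p$ is an $r$-thick subset of $H$, and Proposition 4 gives $p\in S_4$.

For any other $p$, there is a direction $v$ along which $z$ has a component of absolute value below $4r$. The orthogonal component then has absolute value between $\rho-10r$ and $\rho$. So $p$ is within distance $11r$ of one of the two points where the circle has a tangent parallel to $v$.

It follows that $\mathcal Z\subseteq\mathcal B\setminus S_4$ is covered by $8t$ rectangles in $\mathcal P$ with sides $O(r)$. If $R=N$, each costs at most $3$. Otherwise $R\ge\max(1,\mu/M)$, so $r/R\le1+16M/\gamma$. □

### A.4 Proof of Proposition 11

Let $e_1,\dots,e_m$ be the unit vectors. Two of $c(e_1),c(e_2),c(e_3)$ lie on the same side of $c(0)$. So for some $i\neq j$, the value $c(e_i)$ lies strictly between $c(0)$ and $c(e_j)$. For $I=c(e_j)$,
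$$|c(0)-I|^\beta+|c(e_i+e_j)-I|^\beta>|c(e_i)-I|^\beta+|c(e_j)-I|^\beta,$$
which contradicts submodularity. □
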